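# Equal Clusters Are the Hardest Case for Convex Co-clustering of Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex clustering with uniform weights is limited by its smallest cluster: the separation it needs is inversely proportional to that cluster's share of the data. We ask which cluster sizes are hardest for the convex co-clustering (CoCo) estimator of Chi et al. (2020), which fuses $D$ modes of a tensor at once. For $k$ clusters with proportions $\pi$ in each mode and noise level $\sigma$, we show that the critical separation for exact recovery is $\sqrt2\,\sigma\kappa_D(\pi)$, and we give a variational formula for $\kappa_D$. For vectors and matrices, $\kappa_D$ diverges as a cluster becomes rare. For $D\ge3$ it never exceeds $k$, and it equals $k$ only for equal sizes. A finite sample version covers clusters of arbitrary sizes and extends to Gaussian kernel weights. We also show that the consistency theorem originally stated for CoCo is false. A blessing of dimensionality does begin at three modes, but it concerns cluster imbalance rather than estimation error.

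**Keywords:** Clustering, Exact Recovery, Fusion Penalty, Multiway Data, Phase Transition

## 1. Introduction

Groups in multiway data are seldom of equal size. The advertising tensor analyzed by Chi et al. (2020), for example, has advertisement clusters with 156, 22, 8 and 3 members. Small groups are a known weakness of convex clustering (Hocking et al., 2011) with uniform weights. A cluster is held together only by the penalty terms among its own members, so a penalty strong enough to fuse a small cluster may already merge distinct ones. Accordingly, the recovery conditions of Zhu et al. (2014), Panahi et al. (2017) and Sun et al. (2021) all deteriorate as the smallest cluster shrinks.

The CoCo estimator places the same penalty on every mode of a tensor, so one might expect it to inherit this weakness. We ask: *which cluster sizes are hardest for CoCo?* The answer depends on the number $D$ of penalized modes.

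(i) With uniform weights, exact recovery has a sharp worst-case threshold $\sqrt2\,\sigma\kappa_D(\pi)$. Above it, CoCo recovers the partitions of every mean tensor. Below it, there is a mean tensor for which all tuning parameters fail.

(ii) For fixed $k$, we have $\kappa_1=1/\pi_{\min}$ and $\kappa_2\asymp1/\sqrt{\pi_{\min}}$. For $D\ge3$, however, $\kappa_D\le k$, and equal sizes are the *unique worst case*.

(iii) For $D\ge3$, a separation of order $k\sigma$ suffices in finite samples, whatever the cluster sizes. On an $n_0\times n_0\times n_0$ tensor with a two-member cluster in each mode, fusing three modes improves the required separation by a factor of order $\sqrt{n_0}$ over fusing two, and $n_0$ over fusing one.

The closest earlier work treats one penalized mode. Chiquet et al. (2017), Jiang et al. (2020) and Dunlap and Mourrat (2024) characterize when a set of points fuses, and our Proposition 2 adapts their characterization to tensors. Dunlap and Mourrat also obtain the constant $2\sqrt2$ as a lower bound for two high-dimensional balls. Sun et al. (2021) give a weighted recovery theorem, and Lin and Zhang (2024) treat matrix-valued observations. We include $D=1$ only for comparison.

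A second line of work bounds prediction error, for convex clustering (Tan and Witten, 2015; Rosen and Xu, 2026) and for a biconvex form of biclustering (Rosen et al., 2026). Such bounds do not identify partitions. We know of no earlier exact recovery threshold for convex biclustering (Chi et al., 2017) or for CoCo.

Finally, least squares and spectral methods recover tensor block models with comparable cluster sizes at much smaller separations (Wang and Zeng, 2019; Han et al., 2022; Zhou and Chen, 2023). Our thresholds describe the convex estimator, not the limits of the model.

Section 2 fixes notation and Section 3 states the recovery problem. Section 4 contains the main results, Section 5 treats non-uniform weights, and Section 6 discusses what remains open. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Notation

We consider tensors of size $n_1\times\cdots\times n_D$ with entries in $\mathbb R^p$. The usual case is $p=1$. Larger $p$ accounts for modes that are not penalized, so that $D=1$ is convex clustering in $\mathbb R^p$. Put $n=\prod_dn_d$ and $n_0=\min_dn_d$. The $i$th mode-$d$ subarray of $U$ is $U_{d,i}$, and it has $N_d=pn/n_d$ scalar entries. The product $U\times_dL$ applies the matrix $L$ along mode $d$.

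For arrays of equal size, $\langle A,B\rangle$ is the *average* of the products of their scalar entries, and $|A|=\langle A,A\rangle^{1/2}$. Thus $\langle A,B\rangle=n_d^{-1}\sum_i\langle A_{d,i},B_{d,i}\rangle$. The harmonic mean of nonnegative numbers is $\mathrm{HM}(x_1,\dots,x_D)=D/\sum_dx_d^{-1}$, taken to be zero if some $x_d=0$. It is continuous and concave.

### 2.2 Partitions and Checkerbox Tensors

Mode $d$ is partitioned into $k_d$ clusters $G_{d,a}$, with sizes $m_{d,a}$ and proportions $\pi_{d,a}=m_{d,a}/n_d$. We write $i\sim j$ when $i$ and $j$ share a cluster. A tensor is *checkerbox* if it is constant on every co-cluster $G_{1,r_1}\times\cdots\times G_{D,r_D}$.

Let $P$ be the orthogonal projection onto checkerbox tensors, which averages over co-clusters, and let $Q=I-P$. Define
$$
\operatorname{sep}(U)=\min_d\min_{i\not\sim j}|U_{d,i}-U_{d,j}|,\qquad
\operatorname{diam}(U)=\max_d\max_{i,j}|U_{d,i}-U_{d,j}|.
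$$

## 3. The Recovery Problem for Convex Co-clustering

For $\boldsymbol\lambda\in[0,\infty)^D$, the uniformly weighted CoCo estimator $\hat U=\hat U(X)$ is the unique minimizer of
$$
F(U)=\frac12|X-U|^2+\sum_{d=1}^D\lambda_dR_d(U),\qquad
R_d(U)=\frac1{n_d^2}\sum_{i<j}|U_{d,i}-U_{d,j}|.\tag{1}
$$
We split $R_d=R_d^{\rm in}+R_d^{\rm out}$ according to whether $i\sim j$. We say that $\hat U$ *recovers* the partitions if, in every mode, $\hat U_{d,i}=\hat U_{d,j}$ exactly when $i\sim j$. *Even tuning at level $\lambda$* means $\lambda_d=\lambda/D$ for all $d$.

**Remark 1** For $p=1$, the estimator of Chi et al. (2020) with parameter $\gamma$ and weights $1/n_d$ is (1) with $\lambda_d=\gamma/\sqrt{N_d}$. If uniform weights are instead normalized as in their Section 6.1, then $\lambda_d=(2\gamma/n)\,n_d/(n_d-1)$, which is asymptotically even tuning.

## 4. Properties

Recovery requires that every cluster fuses and that no two clusters merge. We first treat these requirements deterministically.

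### 4.1 Deterministic Properties

Fusion is governed by the within-cluster residual $QX$.

**Proposition 2** *For any partitions and any $X$, consider the condition*
$$
\langle QX,V\rangle\le\sum_d\lambda_dR_d^{\rm in}(V)\quad\text{for all }V.\tag{2}
$$
*If (2) holds, then $\hat U(X)$ is checkerbox and equals $\hat U(PX)$. Conversely, if $\hat U(X)$ recovers the partitions, then (2) holds.*

The next result limits how quickly clusters approach one another. It does not involve their sizes.

**Proposition 3** *If $Y$ is checkerbox and $\sum_d\lambda_d<\operatorname{sep}(Y)$, then*
$$
\operatorname{sep}(\hat U(Y))\ge\operatorname{sep}(Y)-\sum_d\lambda_d.
$$

### 4.2 Statistical Properties

We assume the following model from here on.

**Assumption 4.1 (Model)** *The data are $X=U^*+\sigma Z$, where $\sigma>0$, the tensor $U^*$ is checkerbox, every $k_d\ge2$, and $\Delta=\operatorname{sep}(U^*)>0$. The scalar entries of $Z$ have mean zero and identity covariance. Moreover,*
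$$
\mathbb P(|\phi(Z)-\mathbb E\phi(Z)|\ge t)\le2e^{-t^2/M^2}
$$
*for all $t>0$ and all convex $\phi$ that are 1-Lipschitz in the Frobenius norm.*

This is the isotropic case of the $M$-concentrated noise (Vu and Wang, 2015) used by Chi et al. (2020). It includes standard Gaussian noise.

**Definition 4** *Let $r_1,\dots,r_D$ be independent with $r_d\sim\pi_d$. The* effective number of clusters *$\kappa=\kappa(\pi_1,\dots,\pi_D)$ is given by*
$$
\kappa^2=\max\Big\{\mathbb E_r\,\mathrm{HM}(c_{1,r_1},\dots,c_{D,r_D}):\ c\ge0,\ \frac1D\sum_{d,a}\pi_{d,a}^3c_{d,a}=1\Big\}.\tag{3}
$$
*When every $\pi_d$ equals $\pi$, we write $\kappa_D(\pi)$.*

In the latter case, concavity and symmetry give a maximizer $c_{d,a}=c_a$ that does not depend on $d$.

**Theorem 5** *Fix $D\ge1$, $\sigma$, $M$ and proportions $\pi$ shared by all modes. Let $n_0\to\infty$ with $\log n_d=o(N_d)$ for every $d$, and put*
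$$
\Delta_c=\sqrt2\,\sigma\,\kappa_D(\pi).
$$
*Each of the following conclusions holds with probability tending to one.*

*(a) Fix $\Delta>\lambda>\Delta_c$. For any $U^*$ with separation at least $\Delta$, even tuning at level $\lambda$ recovers the partitions.*

*(b) Fix $\lambda<\Delta_c$. For any $U^*$, no $\boldsymbol\lambda$ with $\sum_d\lambda_d\le\lambda$ recovers the partitions.*

*(c) Fix $0<\Delta<\Delta_c$. There is a deterministic $U^*$ with separation $\Delta$ for which no $\boldsymbol\lambda\in[0,\infty)^D$ recovers the partitions. The same failure occurs for any $U^*$ with $\operatorname{diam}(U^*)\le\Delta/D$.*

Our question therefore reduces to the behavior of $\kappa_D$.

**Theorem 6** *Let $\pi$ have $k$ positive entries.*

*(a) We have $1/\pi_{\min}=\kappa_1(\pi)\ge\kappa_2(\pi)\ge\cdots$, and the sequence converges to $1/\sum_a\pi_a^2$.*

*(b) For $D\ge2$,*
$$
\pi_{\min}^{(D-3)/2}\le\kappa_D(\pi)\le H_D(\pi):=\Big(\sum_a\pi_a^{(D-3)/(D-1)}\Big)^{(D-1)/2}.
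$$
*More generally, $\kappa(\pi_1,\dots,\pi_D)\le\prod_dH_D(\pi_d)^{1/D}$.*

*(c) For $D\ge3$, we have $\kappa(\pi_1,\dots,\pi_D)\le(k_1\cdots k_D)^{1/D}$. Moreover, $\kappa_D(\pi)=k$ if and only if $\pi$ is uniform.*

The quantity $H_D$ is the diversity number of Hill (1973) of order $(D-3)/(D-1)$. This order is nonnegative exactly when $D\ge3$. The table illustrates the theorem for two clusters per mode.

| Penalized modes | $\kappa_D(0.5,\,0.5)$ | $\kappa_D(0.01,\,0.99)$ |
|---|---|---|
| $D=1$ | 2 | 100 |
| $D=2$ | 2 | between 10 and 10.06 |
| $D\ge3$ | 2 | less than 2 |

For equal sizes, coupling the modes leaves the worst-case threshold unchanged. Its whole benefit for this threshold lies in unequal sizes.

The next theorem lets the proportions differ between modes and be arbitrarily small. Let $m_*$ be the smallest size of a non-singleton cluster, with $m_*=n_0$ if there is none.

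**Theorem 7** *Let $D\ge3$, $\max_dn_d\le Kn_0$, $\max_dk_d\le k\le n_0$ and $\delta\in(0,1)$. Put*
$$
\varepsilon=C\big(k+\sqrt{\log(1/\delta)}\big)\sqrt\eta,\qquad
\eta=\begin{cases}1/m_*,&D=3,\\ k/n_0,&D\ge4,\end{cases}
$$
*where $C$ is a suitable constant depending only on $D$, $K$ and $M$. With probability at least $1-\delta$, even tuning recovers the partitions at every level $\lambda$ with*
$$
\sigma(\sqrt2\,\kappa+\varepsilon)\le\lambda<\Delta-\sigma\varepsilon.
$$

Since $\kappa\le k$ and $\eta\le1$, a separation of order $\sigma(k+\sqrt{\log(1/\delta)})$ suffices for all partitions.

For fixed $k$ and $\Delta$, any fixed $\lambda\in(\sqrt2k\sigma,\Delta)$ succeeds with probability tending to one. This needs no condition on the sizes when $D\ge4$, and only $m_*\to\infty$ when $D=3$. By Theorem 5(c) with equal sizes, the constant $\sqrt2k$ cannot be lowered.

With fewer than three penalized modes, a very small cluster has a polynomial cost.

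**Proposition 8** *Suppose $Z$ is Gaussian, every $n_d=n_0$, and every mode has a cluster of size two. There is a random variable $\xi\ge0$ with $p\xi^2\sim\chi_p^2$ such that, if any $\boldsymbol\lambda$ recovers the partitions, then*
$$
\operatorname{diam}(PX)\ge\frac{\sigma\xi}{\sqrt2\,D}\,n_0^{(3-D)/2}.
$$

For example, take a symmetric $n_0\times n_0\times n_0$ mean tensor with cluster sizes $2$ and $n_0-2$. Here $\operatorname{diam}(PX)\le\Delta+O_P(\sigma)$. Penalizing one mode ($D=1$, $p=n_0^2$) requires $\Delta\gtrsim\sigma n_0$. Penalizing two modes ($D=2$, $p=n_0$) requires $\Delta\gtrsim\sigma\sqrt{n_0}$. Penalizing all three succeeds with probability $0.99$ once $\Delta/\sigma$ exceeds an absolute constant.

**Remark 9** The following heuristic explains the role of $D=3$. A cluster with proportion $x$ can absorb noise of size about $\lambda x$ in each subarray. Most entries of that subarray lie in a large cluster of some other mode, and that mode can absorb their noise instead. What remains is the corner where all $D$ clusters are small. It occupies a fraction $x^{D-1}$ of the subarray, so its noise has size $\sigma x^{(D-1)/2}$. This is $O(x)$ exactly when $D\ge3$.

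### 4.3 Estimation Error

Chi et al. (2020, Section 4.2, inequality (7)) state an error bound for weights $1/n_d$ and $\gamma$ between $2\log(n)\sqrt n/D$ and a constant multiple of that value. For cubical tensors with $D\ge3$, bounded means and fixed $k_d$, the bound would give $|\hat U-U^*|\to0$. This conclusion fails.

**Proposition 10** *Let $p=\sigma=1$ and $D\ge3$. Let $Z$ be Gaussian and $U^*=v^{\otimes D}$, where $v\in\{\pm1\}^{n_0}$ sums to zero. With probability tending to one:*

*(a) for every $\gamma\ge2\log(n)\sqrt n/D$, the estimator is constant and $|\hat U-U^*|\ge1$;*

*(b) for every $\boldsymbol\lambda$, we have $|\hat U-U^*|>1/8$.*

The proof in their Appendix C.2 bounds the Frobenius distance between two subarrays of $U^*$ by a multiple of $(\prod_{e\ne d}k_e)^{1/2}$. In this example that distance is $2\sqrt{N_d}$.

Refitting restores consistency above the recovery threshold. When the partitions are recovered, averaging $X$ over the estimated co-clusters returns $PX$, and $\mathbb E|PX-U^*|^2=\sigma^2k_1\cdots k_D/n$.

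## 5. Non-Uniform Weights

Now multiply the term for the pair $(i,j)$ in $R_d$ by a weight $w_{d,ij}=w_{d,ji}\ge0$, which may depend on the data. Define
$$
w^{\rm out}=\max_d\max_{i\not\sim j}w_{d,ij},\qquad
w^{\rm in}=\min_{d,a}\ \min_{i\ne j\in G_{d,a}}\Big\{w_{d,ij}-\frac1{m_{d,a}}\sum_{l\notin G_{d,a}}|w_{d,il}-w_{d,jl}|\Big\}.
$$
The correction in $w^{\rm in}$ follows the one that Sun et al. (2021) use for a single mode.

**Theorem 11** *In the setting of Theorem 7, with probability at least $1-\delta$, even tuning recovers the partitions for all weights and levels satisfying*
$$
\lambda w^{\rm in}\ge\sigma(\sqrt2\,\kappa+\varepsilon),\qquad\lambda w^{\rm out}<\Delta-\sigma\varepsilon.
$$

**Corollary 12** *Let $w_{d,ij}=\exp(-\tau|X_{d,i}-X_{d,j}|^2)$. Fix $D\ge3$, $K$, $M$, $k$, $\sigma$, $\Delta$, $\tau\ge0$ and $\lambda$ with*
$$
\sqrt2\,k\sigma<\lambda e^{-2\tau\sigma^2}<\Delta e^{\tau\Delta^2}.
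$$
*If $D=3$, assume $m_*/\sqrt{\log n_0}\to\infty$. Then even tuning recovers the partitions with probability tending to one as $n_0\to\infty$.*

Any fixed positive separation can therefore be handled by a kernel scale that does not depend on the cluster sizes.

## 6. Discussion

We have found the critical separation of uniformly weighted CoCo for every number of modes and every common profile of cluster sizes. From three modes on, imbalance can only lower it.

Several questions remain. First, the simulations of Chi et al. (2020) show little sensitivity to imbalance, which agrees with our results. Those simulations use sparse nearest-neighbor weights, however, and Theorem 11 needs positive weights on all pairs within a cluster.

Second, our matching lower bound assumes uniform weights and common proportions across modes. Otherwise we prove only sufficient conditions.

Finally, the tuning level in Theorem 7 can be set from $\sigma$ and an upper bound on $k$. We have not analyzed data-driven selection by the extended BIC.

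## Summary of Appendix

Appendix A proves the deterministic results. Appendix B studies $\kappa$. Appendix C proves the statistical results for uniform weights, and Appendix D treats general weights.

## Appendix A. Proofs of Deterministic Properties

We repeatedly use the following identity, which underlies the certificates of Panahi et al. (2017) and Sun et al. (2021). If $\sum_{i\in G_{d,a}}Y_{d,i}=0$ for every $a$, then expanding the right side gives
$$
\langle Y,V\rangle=\frac1{n_d^2}\sum_a\frac1{\pi_{d,a}}\sum_{i<j\in G_{d,a}}\langle Y_{d,i}-Y_{d,j},\,V_{d,i}-V_{d,j}\rangle.\tag{4}
$$

### A.1 Proof of Proposition 2

The tensor $PU$ is the average of $U$ over all within-cluster permutations of the indices. These permutations preserve the convex function $R_d^{\rm out}$, so $R_d^{\rm out}(U)\ge R_d^{\rm out}(PU)=R_d(PU)$. Under (2),
$$
F(U)-F(PU)\ge\tfrac12|QU|^2-\langle QX,U\rangle+\sum_d\lambda_dR_d^{\rm in}(U)\ge\tfrac12|QU|^2.
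$$
Hence $\hat U(X)$ is checkerbox. So is $\hat U(PX)$, because (2) is trivial for the data $PX$. On checkerbox tensors the objectives for $X$ and $PX$ differ by a constant, so the minimizers agree.

Conversely, suppose $\hat U$ recovers the partitions. Then $R_d^{\rm out}$ is differentiable at $\hat U$, and its gradient is checkerbox by permutation invariance. The directional derivative of $F$ at $\hat U$ along $QV$ is therefore
$$
-\langle QX,V\rangle+\sum_d\lambda_dR_d^{\rm in}(V).
$$
It is nonnegative, which is (2). ∎

### A.2 Proof of Proposition 3

For use in Appendix D, we allow weights $w_{d,ij}\in[0,1]$ that depend only on the clusters of $i$ and $j$. For $t\in[0,1]$, let $U(t)$ minimize the weighted objective with data $Y$ and parameters $t\boldsymbol\lambda$ over checkerbox tensors. It is continuous in $t$ by strong convexity, and $U(0)=Y$. For unit weights, Proposition 2 gives $U(1)=\hat U(Y)$.

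Suppose $U=U(t)$ has $s=\operatorname{sep}(U)>0$. Stationarity gives
$$
Y=U+t\sum_e\lambda_e\,U\times_eL_e,\tag{5}
$$
where $L_e$ is the graph Laplacian with weight $w_{e,il}/(n_e|U_{e,i}-U_{e,l}|)$ on each pair $i\not\sim l$. These weights are at most $1/(n_es)$, so $0\preceq L_e\preceq s^{-1}I$.

Choose $d$ and $i\not\sim j$ with $|U_{d,i}-U_{d,j}|=s$. We claim that, for every $e$,
$$
|(U\times_eL_e)_{d,i}-(U\times_eL_e)_{d,j}|\le1.\tag{6}
$$
For $e\ne d$, the difference is $L_e$ applied along mode $e$ of $U_{d,i}-U_{d,j}$, so (6) follows from the bound on $L_e$.

For $e=d$, let $u_{il}$ be the unit vector in the direction of $U_{d,i}-U_{d,l}$, with $u_{il}=0$ if $i\sim l$. The difference equals
$$
\frac1{n_d}\sum_l(w_{d,il}u_{il}-w_{d,jl}u_{jl}).
$$
Now $u_{il}$ is the projection of $(U_{d,i}-U_{d,l})/s$ onto the unit ball. Projections are nonexpansive, so $|u_{il}-u_{jl}|\le1$. The convex function $(w,w')\mapsto|wu_{il}-w'u_{jl}|$ is thus at most one at the four corners of $[0,1]^2$, and hence on the whole square. This proves (6).

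By (5) and (6), $\operatorname{sep}(Y)\le s+\sum_e\lambda_e$. So whenever $\operatorname{sep}(U(t))$ is positive, it is at least $\operatorname{sep}(Y)-\sum_e\lambda_e>0$. It is continuous and positive at $t=0$, so the bound holds on all of $[0,1]$. ∎

### A.3 A Criterion for Collapse

**Lemma 13** *Let $A$ be a nonempty set of modes, and let $U$ have mean zero along every mode in $A$. Suppose $\lambda_d\ge\operatorname{diam}(W)$ for $d\in A$, and*
$$
\sum_{d\in A}(\lambda_d-\operatorname{diam}(W))\ge\operatorname{diam}(U).
$$
*Then $\hat U(U+W)$ is constant along every mode in $A$.*

**Proof** Use the partitions with one cluster in each mode of $A$ and singletons in the other modes. If $E_d$ averages along mode $d$, then
$$
Q=\sum_{d\in A}(I-E_d)\prod_{e\in A,\,e<d}E_e.
$$
The $d$th summand, applied to $W$, has mean zero along mode $d$. Its mode-$d$ subarrays are within $\operatorname{diam}(W)$ of one another. By (4),
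$$
\langle QW,V\rangle\le\operatorname{diam}(W)\sum_{d\in A}R_d(V).
$$
Also $QU=U$, and (4) gives $\langle U,V\rangle\le\operatorname{diam}(U)\min_{d\in A}R_d(V)$. Adding the two bounds verifies (2), and Proposition 2 applies. ∎

## Appendix B. Proof of Theorem 6

### B.1 A Dual Formula

An *allocation* assigns to each co-cluster $r$ numbers $T_d(r)\ge0$ with $\sum_dT_d(r)=1$. In Appendix C, $T_d(r)$ will be the share of that co-cluster's noise absorbed by mode $d$.

**Lemma 14** *We have*
$$
\kappa^2=\min_T\max_{d,a}\frac{D^2}{\pi_{d,a}^2}\,\mathbb E_r[T_d(r)^2\mid r_d=a].
$$

**Proof** Write the maximum over $(d,a)$ as a maximum over probability vectors $\mu$, and substitute $\mu_{d,a}=\pi_{d,a}^3c_{d,a}/D$. The constraint on $c$ is the one in (3), and the objective becomes $D\,\mathbb E_r\sum_dc_{d,r_d}T_d(r)^2$.

This function is continuous, convex in $T$ and linear in $c$, and both variables range over compact convex sets. The minimax theorem (Sion, 1958) lets us minimize first. For each $r$, the minimum of $D\sum_dc_{d,r_d}T_d^2$ over the simplex is $\mathrm{HM}(c_{1,r_1},\dots,c_{D,r_D})$. ∎

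### B.2 Proof of the Theorem

**Part (a).** For $D=1$, (3) is a linear program with value $\pi_{\min}^{-2}$. The harmonic mean of $D+1$ numbers equals the harmonic mean of their leave-one-out harmonic means, so it is at most the average of the latter. Taking expectations gives $\kappa_{D+1}\le\kappa_D$.

Put $q=\sum_a\pi_a^2$ and $\bar\pi=D^{-1}\sum_d\pi_{r_d}$, so that $\mathbb E_r\bar\pi=q$. The choice $c_a=1/(q\pi_a)$ and Jensen's inequality give
$$
\kappa_D^2\ge\mathbb E_r[1/(q\bar\pi)]\ge q^{-2}.
$$
The allocation $T_d=\pi_{r_d}/(D\bar\pi)$ gives $\kappa_D^2\le\max_a\mathbb E_r[\bar\pi^{-2}\mid r_1=a]$. This tends to $q^{-2}$ by the law of large numbers and bounded convergence.

**Part (b).** For the lower bound, take $c_a=\pi_{\min}^{-3}$ on one smallest cluster and zero elsewhere.

For the upper bound, bound the harmonic mean by the geometric mean. Independence and Hölder's inequality then give
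$$
\begin{aligned}
\mathbb E_r\mathrm{HM}
&\le\prod_d\sum_a\pi_{d,a}c_{d,a}^{1/D}
=\prod_d\sum_a(\pi_{d,a}^3c_{d,a})^{1/D}\pi_{d,a}^{(D-3)/D}\\
&\le\prod_d\Big(\sum_a\pi_{d,a}^3c_{d,a}\Big)^{1/D}\prod_dH_D(\pi_d)^{2/D}.
\end{aligned}\tag{7}
$$
The first product in the last line is at most one, by the arithmetic–geometric mean inequality and the constraint in (3).

**Part (c).** For $D\ge3$, the exponent $\alpha=(D-3)/(D-1)$ lies in $[0,1)$. Concavity gives $\sum_a\pi_{d,a}^\alpha\le k_d^{1-\alpha}$, that is, $H_D(\pi_d)\le k_d$. For uniform $\pi$, part (a) gives $\kappa_D=k$ for every $D$.

Conversely, if $\kappa_D(\pi)=k$ for some $D\ge3$, then $\kappa_3(\pi)=k$ by monotonicity. For $D=3$, a maximizer $(c_a)$ must then give equality throughout (7). Equality in Hölder's inequality forces $\pi_a^3c_a=1/k$ for all $a$. Equality of the harmonic and geometric means forces these positive $c_a$ to be equal. Hence $\pi$ is uniform. ∎

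## Appendix C. Proofs of Statistical Properties

### C.1 An Auxiliary Lemma

For $k\ge\max_dk_d$ and $\delta\in(0,1)$, put $\beta=k/n_0$ and
$$
y_{d,a}=\min(1,k\pi_{d,a}),\qquad
b_{d,a}=(y_{d,a}+\beta)^{D-1}-y_{d,a}^{D-1},\qquad
t_{d,a}=M\sqrt{\log(2Dkm_{d,a}^2/\delta)}.
$$
Taking an empty maximum to be zero, define
$$
\Lambda=\sqrt2\,\kappa+\sqrt2\,D\max_{d,a:\,m_{d,a}\ge2}\frac{\sqrt{b_{d,a}}+t_{d,a}/\sqrt{N_d}}{\pi_{d,a}},\qquad
\omega=2\max_{d,a}\frac{\beta^{(D-1)/2}+t_{d,a}/\sqrt{N_d}}{\sqrt{m_{d,a}}}.
$$

**Lemma 15** *With probability at least $1-\delta$, we have $\operatorname{diam}(PZ)\le\omega$ and*
$$
\langle QZ,V\rangle\le\frac\Lambda D\sum_dR_d^{\rm in}(V)\quad\text{for all }V.\tag{8}
$$
*On this event, even tuning recovers the partitions whenever $\sigma\Lambda\le\lambda<\Delta-\sigma\omega$.*

**Proof** *Step 1: dividing the noise among the modes.* For a co-cluster $r$ and a set of modes $A$, let $\Pi_{r,A}$ restrict a tensor to $r$, center it along the modes in $A$, and average it along the other modes. These are mutually orthogonal projections, and their sum over all $r$ and all $A\ne\emptyset$ is $Q$.

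When $A$ contains all modes, let $T_d(r,A)=T_d(r)$ be an optimal allocation from Lemma 14. For every other nonempty $A$, choose one $d\in A$ maximizing $\pi_{d,r_d}$. Set $T_d(r,A)=1$ for that mode and zero for the others. Define
$$
Y^d=\sum_r\sum_{A\ni d}T_d(r,A)\,\Pi_{r,A}Z.
$$
Then $\sum_dY^d=QZ$, and $Y^d$ sums to zero over each mode-$d$ cluster.

*Step 2: second moments.* For distinct $i,j\in G_{d,a}$, centering along mode $d$ does not change the difference of the $i$th and $j$th subarrays. Hence
$$
Y^d_{d,i}-Y^d_{d,j}=B(Z_{d,i}-Z_{d,j})
$$
for a symmetric operator $B$. Its eigenvalues are the numbers $T_d(r,A)\in[0,1]$ with $r_d=a$ and $A\ni d$, with multiplicities $p\prod_{e\in A\setminus\{d\}}(m_{e,r_e}-1)$. Since $Z_{d,i}-Z_{d,j}$ has covariance $2I$,
$$
\mathbb E|Y^d_{d,i}-Y^d_{d,j}|^2=\frac{2\operatorname{tr}B^2}{N_d}
\le2\sum_{A\ni d}\ \sum_{r:\,r_d=a}T_d(r,A)^2\prod_{e\in A\setminus\{d\}}\pi_{e,r_e}\prod_{e\notin A}\frac1{n_e}.
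$$

By Lemma 14, the term in which $A$ contains all modes is at most $2\kappa^2\pi_{d,a}^2/D^2$.

For any other $A$, a nonzero summand has $\pi_{e,r_e}\le\pi_{d,a}$ for all $e\in A$. Summing over $r_e$ thus contributes at most $y_{d,a}$ for each $e\in A\setminus\{d\}$, and at most $\beta$ for each $e\notin A$. By the binomial theorem, these terms total at most $2b_{d,a}$. Therefore
$$
\mathbb E|Y^d_{d,i}-Y^d_{d,j}|\le\sqrt2\big(\kappa\pi_{d,a}/D+\sqrt{b_{d,a}}\big).
$$
Similarly, for $i\in G_{d,a}$,
$$
\mathbb E|(PZ)_{d,i}|^2=\frac1{m_{d,a}}\prod_{e\ne d}\frac{k_e}{n_e}\le\frac{\beta^{D-1}}{m_{d,a}}.
$$

*Step 3: concentration.* The norms $|Y^d_{d,i}-Y^d_{d,j}|$ and $|(PZ)_{d,i}|$ are convex in $Z$, with Lipschitz constants at most $\sqrt{2/N_d}$ and $(m_{d,a}N_d)^{-1/2}$. Each exceeds its mean by $t_{d,a}$ times that constant with probability at most $\delta/(Dkm_{d,a}^2)$.

There are at most $Dk$ clusters, and each contributes $\binom{m_{d,a}}2+1\le m_{d,a}^2$ such norms. So with probability at least $1-\delta$, we have $\operatorname{diam}(PZ)\le\omega$ and
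$$
|Y^d_{d,i}-Y^d_{d,j}|\le\pi_{d,a}\Lambda/D\quad\text{for all }d,\ a\text{ and }i,j\in G_{d,a}.
$$
Applying (4) to each $Y^d$ gives (8).

*Step 4: recovery.* Since $QX=\sigma QZ$, the condition $\lambda\ge\sigma\Lambda$ implies (2). Also $\operatorname{sep}(PX)\ge\Delta-\sigma\omega>\lambda$. Propositions 2 and 3 complete the proof. ∎

### C.2 Proof of Theorem 5

**Part (a).** Take $\delta=1/n_0$ in Lemma 15. Then $b_{d,a}\to0$, $m_{d,a}\to\infty$ and $t_{d,a}^2=O(\log n_d)=o(N_d)$. Hence $\sigma\Lambda\to\Delta_c$ and $\omega\to0$.

**Part (b).** Let $(c_a)$ maximize (3), and put $S(r)=\mathrm{HM}(c_{r_1},\dots,c_{r_D})$, so that $\mathbb E_rS=\kappa^2$. When $S>0$, we have $D^{-1}\sum_d1/c_{r_d}=1/S$. By symmetry, for each $d$,
$$
\mathbb E_r[S^2/c_{r_d};\,S>0]=\kappa^2.\tag{9}
$$

View $S$ as a checkerbox tensor, and test (2) with the entrywise product $V=S\odot QZ$. The left side is $\sigma|\sqrt S\odot QZ|^2$, and
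$$
\mathbb E|\sqrt S\odot QZ|^2=\frac1n\sum_rS(r)\Big(\prod_dm_{d,r_d}-1\Big)\to\kappa^2.
$$
For $i\sim j$, we have $V_{d,i}-V_{d,j}=S_{d,i}\odot(Z_{d,i}-Z_{d,j})$. Jensen's inequality, the Cauchy–Schwarz inequality and (9) give
$$
\begin{aligned}
\mathbb ER_d^{\rm in}(V)
&\le\frac1{\sqrt2}\sum_a\pi_a^2\,\mathbb E_r[S^2\mid r_d=a]^{1/2}\\
&\le\frac1{\sqrt2}\Big(\sum_a\pi_a^3c_a\Big)^{1/2}\mathbb E_r[S^2/c_{r_d};\,S>0]^{1/2}=\frac\kappa{\sqrt2}.
\end{aligned}
$$

The triangle inequality shows that $R_d(\cdot)\le|\cdot|$. Thus both $|\sqrt S\odot QZ|$ and $R_d^{\rm in}(V)$ are convex and $O((np)^{-1/2})$-Lipschitz in $Z$, so their variances tend to zero. By Proposition 2, every $\boldsymbol\lambda$ that recovers the partitions satisfies
$$
\sum_d\lambda_d\ge\frac{\sigma|\sqrt S\odot QZ|^2}{\max_dR_d^{\rm in}(V)}\ge\Delta_c-o_P(1).\tag{10}
$$
The error term depends on neither $\boldsymbol\lambda$ nor $U^*$.

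**Part (c).** Let $v_1,\dots,v_k\in\mathbb R^{k-1}$ be the vertices of a regular simplex with Euclidean side $\Delta$. Translate and rotate them so that
$$
\sum_a\pi_av_a=0,\qquad\sum_a\pi_av_av_a^{\mathsf T}=\operatorname{diag}(s_1^2,\dots,s_{k-1}^2),\qquad s_\ell>0.
$$
The functions $f_\ell(a)=v_{a,\ell}/s_\ell$ are centered and orthonormal in $L^2(\pi)$.

For $D\ge2$, give every scalar entry of co-cluster $r$ the mean $\sum_\ell s_\ell\prod_df_\ell(r_d)$. In any mode, a subarray from cluster $a$ is $\sum_\ell v_{a,\ell}f_\ell^{\otimes(D-1)}$. For $D=1$ we have $p\to\infty$, and we take the cluster means to be $\sqrt p\,v_a$ padded with zeros. In both cases $U^*$ has mean zero along every mode, and $\operatorname{sep}(U^*)=\operatorname{diam}(U^*)=\Delta$.

Suppose some $\boldsymbol\lambda$ recovers the partitions. By Proposition 2, $\hat U(X)=\hat U(U^*+W)$ with $W=\sigma PZ$. By Lemma 15, $\operatorname{diam}(W)=o_P(1)$. Let $A=\{d:\lambda_d\ge\operatorname{diam}(W)\}$. By (10),
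$$
\sum_{d\in A}(\lambda_d-\operatorname{diam}(W))\ge\sum_d\lambda_d-D\operatorname{diam}(W)\ge\Delta_c-o_P(1).
$$
The right side exceeds $\Delta$ with probability tending to one. Then $A$ is nonempty, and Lemma 13 makes $\hat U$ constant along a mode. This contradicts recovery.

Finally, let $U^*$ be any mean tensor with $\operatorname{diam}(U^*)\le\Delta/D$. By (10), outside an event of vanishing probability, recovery forces $\lambda_d\ge\operatorname{diam}(PX)$ for some $d$. Lemma 13 with $A=\{d\}$, $U=0$ and $W=PX$ gives the same contradiction. ∎

### C.3 Proof of Theorem 7

We bound $\Lambda$ and $\omega$. Constants $C$ depend only on $D$, $K$ and $M$. Fix a cluster, drop the subscripts $d,a$, and put $\ell=k+\sqrt{\log(1/\delta)}$.

Since $\beta\le1$ and $\beta\le Kk\pi/m$, we have $\beta\le Ky$. Therefore
$$
b\le(D-1)\beta(y+\beta)^{D-2}\le C\beta y^{D-2}.
$$
If $D=3$, this gives $b/\pi^2\le Ck^2/m$. If $D\ge4$, then $y^{D-2}\le y^2\le k^2\pi^2$, so $b/\pi^2\le Ck^2\beta$. In both cases $\sqrt b/\pi\le Ck\sqrt\eta$ when $m\ge2$.

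Next, $t\le C\ell\sqrt m$ and $\pi\sqrt{N_d}\ge m\,n_0^{(D-3)/2}/K$. Hence, when $m\ge2$,
$$
\frac t{\pi\sqrt{N_d}}\le\frac{C\ell}{\sqrt{m\,n_0^{D-3}}}\le C\ell\sqrt\eta.
$$
Finally, $N_d\ge n_0^2$ and $\beta^{(D-1)/2}\le\beta$ give $\omega\le C\ell/n_0\le C\ell\sqrt\eta$.

Thus $\Lambda\le\sqrt2\kappa+\varepsilon$ and $\omega\le\varepsilon$, and Lemma 15 applies. ∎

### C.4 Proof of Proposition 8

Label the two-member cluster $\{1,2\}$ in every mode. For $\mathbf i\in\{1,2\}^D$, put $\chi(\mathbf i)=(-1)^{i_1+\cdots+i_D}$. Then
$$
g=2^{-D/2}\sum_{\mathbf i}\chi(\mathbf i)Z_{\mathbf i}
$$
is standard Gaussian in $\mathbb R^p$. Set $\xi=|g|$. Let $V_{\mathbf i}=\chi(\mathbf i)g$ on this co-cluster and $V=0$ elsewhere. Then $QV=V$, and
$$
\langle QX,V\rangle=\frac{\sigma2^{D/2}\xi^2}{n_0^D},\qquad
R_d^{\rm in}(V)=\frac{2\xi}{n_0^2}\Big(\frac2{n_0}\Big)^{(D-1)/2}.
$$
By Proposition 2, recovery implies $\sum_d\lambda_d\ge\sigma\xi n_0^{(3-D)/2}/\sqrt2$. By Proposition 2 and Lemma 13, it also implies $\lambda_d<\operatorname{diam}(PX)$ for every $d$. ∎

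### C.5 Proof of Proposition 10

**Part (a).** With probability tending to one, $\operatorname{diam}(X)\le2+2\max_{d,i}|Z_{d,i}|\le5$. By Remark 1, $\lambda_d\ge2\log(n)\sqrt{n_0}/D\to\infty$. Lemma 13, with all modes, $U=0$ and $W=X$, shows that $\hat U$ is constant. Every constant tensor is at distance at least one from $U^*$.

**Part (b).** Put $R=\sum_d\lambda_dR_d$ and $\lambda=\sum_d\lambda_d$. Since $R$ is a seminorm, optimality gives $\langle X-\hat U,V\rangle\le R(V)$ for all $V$, with equality at $V=\hat U$. Since $R(V)\le\lambda|V|$, it follows that $\lambda\ge|X-\hat U|$.

Suppose $H=\hat U-U^*$ has $|H|\le1/8$. Using $R_d(U^*)=1/2$, we obtain
$$
\tfrac38\big(|Z|-\tfrac18\big)\le\tfrac38\lambda\le R(\hat U)=\langle Z-H,U^*+H\rangle\le\langle Z,U^*\rangle+\tfrac18(|Z|+1).
$$
The two ends do not depend on $\boldsymbol\lambda$. They converge in probability to $21/64$ and $1/4$, respectively, so the inequality fails with probability tending to one. ∎

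## Appendix D. Proofs for Non-Uniform Weights

### D.1 Proof of Theorem 11

Work on the event of Lemma 15, which does not involve the weights. Let $\tilde U$ minimize the weighted objective over checkerbox tensors. In this restricted problem we may replace $X$ by $PX$, and each weight by its average over the corresponding pair of clusters. Between distinct clusters these averages lie in $[0,w^{\rm out}]$. Appendix A.2 therefore gives
$$
\operatorname{sep}(\tilde U)\ge\Delta-\sigma\varepsilon-\lambda w^{\rm out}>0.
$$

It remains to show that $\tilde U$ is the unrestricted minimizer. The weighted between-cluster penalty of mode $d$ is differentiable at $\tilde U$. In the notation of Appendix A.2, its gradient $\Gamma^d$ has subarrays
$$
\Gamma^d_{d,i}=\frac1{n_d}\sum_{l\not\sim i}w_{d,il}u_{il}.
$$
This tensor is constant on the clusters of every other mode, so $Q\Gamma^d$ sums to zero over each mode-$d$ cluster. For $i\sim j$,
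$$
|(Q\Gamma^d)_{d,i}-(Q\Gamma^d)_{d,j}|\le\frac1{n_d}\sum_{l\not\sim i}|w_{d,il}-w_{d,jl}|.
$$
By (4) and the definition of $w^{\rm in}$,
$$
\langle Q\Gamma^d,V\rangle+\frac1{n_d^2}\sum_{i<j,\ i\sim j}w_{d,ij}|V_{d,i}-V_{d,j}|\ge w^{\rm in}R_d^{\rm in}(V).
$$

Restricted optimality gives $P(\tilde U-X+\frac\lambda D\sum_d\Gamma^d)=0$. The directional derivative of the full objective at $\tilde U$ along $V$ is thus at least
$$
-\sigma\langle QZ,V\rangle+\frac{\lambda w^{\rm in}}D\sum_dR_d^{\rm in}(V).
$$
This is nonnegative by (8) and Appendix C.3. ∎

### D.2 Proof of Corollary 12

For $i\ne j$, the function $\phi=|X_{d,i}-X_{d,j}|$ is convex and $\sigma\sqrt{2/N_d}$-Lipschitz in $Z$. Also,
$$
\mathbb E\phi^2=|U^*_{d,i}-U^*_{d,j}|^2+2\sigma^2,\qquad
0\le(\mathbb E\phi^2)^{1/2}-\mathbb E\phi\le(\operatorname{Var}\phi)^{1/2}.
$$
The map $x\mapsto e^{-\tau x^2}$ is Lipschitz. Concentration and a union bound therefore give, uniformly over all pairs,
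$$
e^{2\tau\sigma^2}w_{d,ij}=e^{-\tau|U^*_{d,i}-U^*_{d,j}|^2}+O_P(\zeta),\qquad\zeta=\sqrt{\log n_0}\;n_0^{-(D-1)/2}.
$$
It follows that
$$
e^{2\tau\sigma^2}w^{\rm out}\le e^{-\tau\Delta^2}+o_P(1),\qquad
e^{2\tau\sigma^2}w^{\rm in}\ge1-O_P(\zeta n_0/m_*).
$$
The hypotheses give $\zeta n_0/m_*\to0$, and $\varepsilon\to0$ for each fixed $\delta$. Theorem 11 applies, and $\delta$ is arbitrary. ∎
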